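# Flat Quantiles along a Set of Functional Indices: Sharp Dimension Bounds and Minimax Rates for Gaussian Curves

Claude

*Autonomous unpublished manuscript*

**Abstract:** Known uniform rates for single functional index quantile regression deteriorate with the entropy of the index set. We show that a large index set can have the opposite effect. The curve is assumed Gaussian with injective covariance, and the conditional quantile is assumed Hölder continuous and flat of the same odd order $l\ge3$ along every index. On a convex index set of dimension greater than $l$, the quantile must then be constant. On a set connected by Lipschitz paths, a uniformly non-constant quantile with Hölder exponent above $1/l$ forces box dimension at most $2l$ in the correlation distance. Examples attain both bounds. For convex sets and responses missing at random, we deduce minimax uniform rates, provided the model constants are not too restrictive. Under the usual smoothness conditions, with Hölder exponent $\alpha_2$ in the response, the rate is $n^{-(1+\alpha_2)/(l+2\alpha_2)}$ if the dimension exceeds $l$, and polynomially slower otherwise.

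**Keywords:** functional data analysis, single functional index, flat quantile, missing at random, Kolmogorov entropy, minimax lower bound

## 1. Introduction

The single functional index model describes a response $Y$ through one projection $\langle\theta,X\rangle$ of a random curve $X$ (Ferraty, Peuch and Vieu, 2003). Since $\theta$ is usually chosen from the data, one needs error bounds that are uniform over a set $\Theta$ of indices. Some responses may also be missing at random (MAR), a situation studied for functional covariates by Ferraty, Sued and Vieu (2013).

A conditional quantile is flat of order $l$ if the first $l-1$ derivatives of the conditional distribution function vanish there and the $l$-th does not. Ferraty, Rabhi and Vieu (2005) used this condition for functional data. Ferraty, Laksaci, Tadj and Vieu (2010) expressed uniform rates through Kolmogorov entropy. Kadiri, Rabhi and Bouchentouf (2018) and Hamri, Mekki, Rabhi and Kadiri (2022) treated single index quantiles under censoring. For MAR responses, Kadiri, Mekki and Rabhi (2023, Corollary 4.2) give the bound

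$$
\left(h_n^{\alpha_1}+g_n^{\alpha_2}\right)^{1/l}+\left(\frac{\log\big(d_n^{S_{\mathcal H}}d_n^{\Theta}\big)}{n g_n\phi(h_n)}\right)^{1/(2l)},\tag{1.1}
$$

uniformly over indices in $\Theta$ and curves in a set $S_{\mathcal H}$. Here $h_n,g_n$ are bandwidths, $\alpha_1,\alpha_2$ are Hölder exponents, $\phi$ is the small ball probability, and the $d_n$ are covering numbers.

This paper asks how large $\Theta$ can be in such a result, and how far (1.1) can be lowered. For $l\ge3$ the two questions are linked, because the conditional laws along different indices come from one joint law and all their densities must vanish at the quantile. For nondegenerate Gaussian curves and an $\alpha_1$-Hölder quantile that is flat of order $l$ along every index, we obtain the following.

1. **Dimension becomes smoothness.** If $\Theta$ is convex of dimension $k$, with $k\ge3$ or $\alpha_1l>1$, the quantile is Hölder of exponent $k/l$ at interior indices. It is constant if $k>l$, and need not be if $k\le l$.
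2. **Entropy is logarithmic.** Suppose $\Theta$ is connected by Lipschitz paths, $\alpha_1l>1$, and the quantile is uniformly non-constant. Then an $r$-separated subset of $\Theta$, in the correlation distance, has $O(r^{-2l})$ points. A law built on a light cone attains this order.
3. **The optimal rate jumps above dimension $l$.** For convex $\Theta$, under the smoothness assumptions behind (1.1) with sufficiently generous constants, the minimax rate is $n^{-(1+\alpha_2)/(l+2\alpha_2)}$ if and only if $k>l$. Theorem 4.1 also gives exact rates in a larger model with no derivative assumptions.

For example, let $l=3$ and $\alpha_1=\alpha_2=1$. Since $\phi(h)\asymp h$, the bound (1.1) is at best $n^{-1/12}$. We attain $(\log n/n)^{1/4}$ on convex sets of dimension one to three. On every larger convex set, whatever its entropy, the optimal rate is $n^{-2/5}$.

To our knowledge, these constraints on the index set have not been studied before, but several tools are borrowed. Sample quantiles at flat points are treated by Knight (1998). The information carried by singular points of a density is a theme of Ibragimov and Has'minskii (1981), and Patschkowski and Rohde (2016) exploit the small variance of kernel estimators where a density is low. Lemma 3.2 adapts the grid argument behind Bulinskaya's lemma (see Azaïs and Wschebor, 2009). Lemma 3.3 uses the classical smoothing property of the Radon transform (Natterer, 1986). Theorem 3.2 uses the disjoint normal prisms of Nazarov (2003); see also Chernozhukov, Chetverikov and Kato (2017). Lower bounds based on empty cells are familiar from boundary estimation (Korostelev and Tsybakov, 1993).

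Section 2 presents the model and the estimators. Section 3 proves the dimension bounds and constructs the extremal examples. Section 4 derives the rates.

## 2. Model and estimators

### 2.1. The functional framework

Let $X$ take values in a separable infinite-dimensional Hilbert space $\mathcal H$, let $Y$ be real, and let $\delta\in\{0,1\}$ indicate that $Y$ is observed. The data are $n$ independent copies of $(X,\delta,\delta Y)$. Indices are normalised by $\langle\theta,e_1\rangle=1$ for a fixed unit vector $e_1$, and $\Theta$ is a compact set of such indices. The dimension of a convex set is that of its affine hull.

Put $T_\theta=\langle\theta,X\rangle$ and $F_\theta(y\mid t)=\mathbb P(Y\le y\mid T_\theta=t)$. Fix $\gamma\in(0,1)$, and let $q_\theta(t)$ be the $\gamma$-quantile of $F_\theta(\cdot\mid t)$. The conditional quantile at a curve $x$ is $q_\theta(\langle\theta,x\rangle)$. We use the intervals

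$$I=[-1,1],\qquad J=[-2,2],\qquad J^\circ=(-2,2),\qquad S_{\mathbb R}=[-3,3].$$

Assumptions are made for $t\in J$ and errors are measured for $t\in I$. A supremum over $t\in I$ equals the supremum over any set of curves that contains $\{te_1:t\in I\}$ and whose projections lie in $I$.

### 2.2. The estimators

For $h>0$ and an interval $B$, let

$$N(\theta,t,B)=\sum_{i=1}^n\delta_i\mathbf 1\{|\langle\theta,X_i\rangle-t|\le h,\ Y_i\in B\}.$$

The pilot $\tilde q_\theta(t)$ is $\inf\{y:N(\theta,t,(-\infty,y])\ge\gamma N(\theta,t,\mathbb R)\}$, truncated to $[-2,2]$. Our first estimator selects the emptiest nearby cell:

$$\hat q_\theta(t)=\arg\min\big\{N(\theta,t,[y,y+\varepsilon)):\ y\in\varepsilon\mathbb Z,\ |y-\tilde q_\theta(t)|\le\eta/2\big\}.\tag{2.1}$$

Here $\eta$ is the constant in (H3) below, and ties go to the smallest $y$.

The second estimator adds a Newton step. Fix $\theta_0\in\Theta$ and compute $\hat q=\hat q_{\theta_0}(0)$ from half of the sample, with $h=1$ and $\varepsilon=n^{-1/l}$. Let $K$ be a smooth even density supported in $[-1,1]$, and let $g>0$. Let $\hat D_j$ be the average, over the other half, of

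$$\delta_i\mathbf 1\{\langle\theta_0,X_i\rangle\in I\}\,g^{-j}K^{(j-1)}\big((\hat q-Y_i)/g\big).$$

With $p_0$ and $c_1$ as below, put $c_*=c_1p_0\mathbb P(T_{\theta_0}\in I)$ and

$$\check q=\hat q-\hat D_{l-1}/\max(\hat D_l,c_*),\quad\text{truncated to }[-2,2].\tag{2.2}$$

### 2.3. Assumptions on the functional variable and the missing mechanism

**(H1)** $X$ has a fixed Gaussian law with injective covariance operator.

**(H2)** For every $\theta\in\Theta$, $\mathbb P(\delta=1\mid T_\theta,Y)=p_\theta(T_\theta)\ge p_0$, where $0<p_0<1$.

The positive constants $c,C$ may depend on the law of $X$, the model constants, and the sets and parameters fixed in a statement. They do not depend on $n$ or on the particular law in the model.

We use the following consequences of (H1), which are uniform in $\theta\in\Theta$ and $t\in J$. The norm $\|X\|$ has all moments. The density $\varphi_\theta(t)$ of $T_\theta$ lies between two positive constants. If $E\subset e_1^\perp$ is a finite-dimensional subspace and $Z$ is the orthogonal projection of $X$ on $E$, then $(T_\theta,Z)$ is a nondegenerate Gaussian vector and

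$$T_{\theta+s}=T_\theta+\langle s,Z\rangle,\qquad s\in E.$$

The density of $Z$ given $T_\theta=t$ is at most $C(1+\|z\|)^{-\dim E}$ and is bounded below on bounded sets.

### 2.4. The nonparametric model

Throughout, $l\ge3$ is odd and $\alpha_1,\alpha_2,\eta\in(0,1]$. The following conditions concern a version of the conditional law, for all $\theta\in\Theta$ and $t,t'\in J$.

**(H3)** $|q_\theta(t)|\le2$ and $F_\theta(q_\theta(t)\mid t)=\gamma$. On $|y-q_\theta(t)|\le\eta$ the conditional law has a density satisfying
$$c_0|y-q_\theta(t)|^{l-1}\le f_\theta(y\mid t)\le C_0|y-q_\theta(t)|^{l-1}.$$

**(H4)** $|q_\theta(t)-q_\theta(t')|\le L_0|t-t'|^{\alpha_1}$.

**(H5)** $F_\theta(\cdot\mid t)\in C^l(S_{\mathbb R})$, and for $j\in\{0,l\}$ and $y,y'\in S_{\mathbb R}$,
$$|F^{(j)}_\theta(y\mid t)-F^{(j)}_\theta(y'\mid t')|\le L_1\big(|t-t'|^{\alpha_1}+|y-y'|^{\alpha_2}\big).$$

**(H6)** $|q_\theta(t)|\le2$, $F_\theta^{(j)}(q_\theta(t)\mid t)=0$ for $1\le j<l$, and $F_\theta^{(l)}(q_\theta(t)\mid t)\ge c_1>0$.

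Let $\mathcal P$ be the class of laws satisfying (H1)–(H4). Let $\mathcal S$ be the class satisfying (H1), (H2), (H5) and (H6).

*Comments on the hypotheses:*

1. (H5) is (U3) and (U5) of Kadiri, Mekki and Rabhi (2023), written along the curves $te_1$. (H6) is their (H9), imposed with the same order and constant at every index. This is how we read the single exponent $l$ in (1.1). We claim nothing about models in which the order of flatness varies with $\theta$.
2. The small ball condition $\phi(h)\asymp h$ cannot replace (H1). Take independent $Y,\xi,U$, with $Y$ uniform on $[-5,5]$, $\xi$ of density $l|w|^{l-1}/2$ on $[-1,1]$, and $|\langle\theta,U\rangle|\le1/2$ on $\Theta$. Let $X=Ye_1+\xi(e_1+U)$. Given $T_\theta=t\in J$, the variable $t-Y$ has the law of $\xi(1+\langle\theta,U\rangle)$. Hence (H3) and (H4) hold for the median $q_\theta(t)=t$, however large $\Theta$ is.

**Lemma 2.1.** *$\mathcal S\subset\mathcal P$ for suitable $\eta,c_0,C_0,L_0$.*

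**Proof.** We omit $\theta$. The mean value theorem for an $l$-th finite difference bounds $F^{(l)}(\cdot\mid t)$ at one point, and (H5) then bounds it on $S_{\mathbb R}$. If $L_1\eta^{\alpha_2}\le c_1/2$, then $c_1/2\le F^{(l)}\le C$ within $\eta$ of $q(t)$. Taylor's formula gives (H3).

Let $G=F(\cdot\mid t)-F(\cdot\mid t')$. The interpolation inequality on $S_{\mathbb R}$ gives
$$\|G^{(l-1)}\|_\infty\le C(\|G\|_\infty+\|G^{(l)}\|_\infty)\le C|t-t'|^{\alpha_1}.$$
For small $|t-t'|$, the bound $|F(q(t')\mid t)-\gamma|\le L_1|t-t'|^{\alpha_1}$ forces $|q(t')-q(t)|\le\eta$. Then
$$\tfrac{c_1}2|q(t')-q(t)|\le|F^{(l-1)}(q(t')\mid t)|=|G^{(l-1)}(q(t'))|\le C|t-t'|^{\alpha_1}.$$
For the remaining pairs use $|q|\le2$. ∎

## 3. Study of the index set

### 3.1. Convex sets of indices

**Theorem 3.1.** *Assume (H1), (H3) and (H4). Let $\Theta$ be convex of finite dimension $k\ge1$, with $k\ge3$ or $\alpha_1l>1$. Fix $r>0$ and a compact interval $J'\subset J^\circ$. If $\theta\in\Theta$ is at distance at least $r$ from the relative boundary, then*
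$$|q_\theta(t)-q_\theta(t')|\le C|t-t'|^{k/l},\qquad t,t'\in J'.$$

**Proof.** Write $R_\theta=Y-q_\theta(T_\theta)$ when $T_\theta\in J$. Lemmas 3.1–3.4 below show that $q$ is jointly continuous on $\Theta\times J^\circ$ and that the sign of the residual does not depend on the index:

$$\mathbb P\big(T_\theta\in J^\circ,\ T_{\theta'}\in J^\circ,\ R_\theta R_{\theta'}<0\big)=0\qquad\text{for all }\theta,\theta'\in\Theta.\tag{3.1}$$

Let $E$ be the direction space of $\Theta$ and $Z$ the projection of $X$ on $E$. Call $(t,z,y)\in J^\circ\times E\times\mathbb R$ *regular* if
$$\big(y-q_\theta(t)\big)\big(y-q_{\theta+s}(t+\langle s,z\rangle)\big)\ge0$$
whenever $s\in E$, $\|s\|\le r$ and $t+\langle s,z\rangle\in J^\circ$. Apply (3.1) to a countable dense set of $s$ and use continuity. It follows that, for almost every $t\in J^\circ$, the law of $(t,Z,Y)$ given $T_\theta=t$ is carried by regular triples and has the marginals described in Section 2.

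It suffices to treat two such points $t,t'\in J'$ with $u=|t-t'|$ small and $\Delta=q_\theta(t')-q_\theta(t)\in(0,\eta]$. By (H3), we can fix a regular triple $(t',z',y')$ with
$$q_\theta(t')-\Delta/2<y'<q_\theta(t').$$
Consider any regular $(t,z,y)$ with $q_\theta(t)<y<q_\theta(t)+\Delta/2$, so that $y<y'$. If $z\ne z'$, set
$$s=(t'-t)\frac{z-z'}{\|z-z'\|^2},\qquad t^*=t+\langle s,z\rangle=t'+\langle s,z'\rangle.$$
Let $d=\operatorname{dist}(J',\partial J)$. If $\|s\|\le r$ and $\|s\|\|z'\|<d$, then $t^*\in J^\circ$, and regularity gives $y'\le q_{\theta+s}(t^*)\le y$. This is impossible. Since $\|s\|=u/\|z-z'\|$, we conclude that
$$\|z-z'\|\le u\max(1/r,\|z'\|/d)\le Cu(1+\|z'\|).$$
For small $u$, every $z$ in this ball satisfies $1+\|z\|\ge(1+\|z'\|)/2$. The density bound for $Z$ therefore yields

$$
\begin{aligned}
c\Delta^l&\le\mathbb P(0<R_\theta<\Delta/2\mid T_\theta=t)\\
&\le\mathbb P\big(\|Z-z'\|\le Cu(1+\|z'\|)\mid T_\theta=t\big)\le Cu^k .
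\end{aligned}
$$

The theorem is thus reduced to the next four lemmas. ∎

These lemmas assume (H1), (H3) and (H4). Define
$$w_\theta(t,h)=h+\sup\{|q_\theta(u)-q_\theta(t)|:u\in J,\ |u-t|\le2h\},$$
which is at most $Ch^{\alpha_1}$ for $h\le1$. Let $\mathcal V_p(\theta)$ be the supremum of $\sum_i|q_\theta(t_{i+1})-q_\theta(t_i)|^p$ over finite increasing sequences in $J$.

**Lemma 3.1.** *Fix $\lambda\in(0,1)$ and a compact interval $J'\subset J^\circ$. Let $\rho$ be small enough and $h=\rho^\lambda$. If $\|\theta-\theta'\|\le\rho$, $t,t'\in J'$ and $|t-t'|\le h$, then*
$$|q_\theta(t)-q_{\theta'}(t')|\le C\max\{w_\theta(t,h),w_{\theta'}(t',h)\}.$$
*In particular, $q$ is jointly continuous on $\Theta\times J^\circ$ and $\mathcal V_p$ is lower semicontinuous.*

**Proof.** Since $\|X\|$ has all moments, for small $\rho$ we have
$$\mathbb P(|T_\theta-T_{\theta'}|>h)\le h^{l+1}.\tag{3.2}$$

Put $y=q_\theta(t)$. We first show that $|q_{\theta'}(t)-y|\le\eta/4$. Otherwise, by symmetry, suppose $q_{\theta'}(t)>y+\eta/4$. Take an interval $W\subset J$ of fixed length, centred at $t$, on which both quantiles stay within $\eta/16$ of their values at $t$. For $u\in W$ we have $F_\theta(y+\eta/8\mid u)\ge\gamma+c$ and $F_{\theta'}(y+\eta/8\mid u)\le\gamma$. Hence
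$$\mathbb E\big[(\mathbf 1\{Y\le y+\eta/8\}-\gamma)(\mathbf 1_W(T_\theta)-\mathbf 1_W(T_{\theta'}))\big]\ge c.$$
By (3.2) the left side is at most $Ch$, a contradiction.

Now let $w=w_\theta(t,h)$. By (3.2) and the upper bound in (H3),
$$\mathbb P(|T_{\theta'}-t|\le h,\ |Y-y|\le w)\le\mathbb P(|T_\theta-t|\le2h,\ |R_\theta|\le2w)+h^{l+1}\le Chw^l.$$
The first step allows us to use the lower bound in (H3) for $\theta'$. With Jensen's inequality, it shows that the same probability is at least
$$cw\int_{t-h}^{t+h}|q_{\theta'}(u)-y|^{l-1}\,du.$$
Thus $|q_{\theta'}(u)-y|\le Cw$ for some $u$ with $|u-t|\le h$. As $|u-t'|\le2h$, the claim follows. ∎

**Lemma 3.2.** *Let $\theta(u)$, $0\le u\le1$, be a Lipschitz path in $\Theta$ with $\int_0^1\mathcal V_p(\theta(u))\,du<\infty$ for some $p\in[1,l)$. Almost surely on the event that $T_{\theta(u)}\in J^\circ$ for all $u$, we have $R_{\theta(0)}R_{\theta(1)}>0$. If $\alpha_1l>1$, this applies to every Lipschitz path.*

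**Proof.** The last assertion follows from $\mathcal V_{1/\alpha_1}\le4L_0^{1/\alpha_1}$.

By taking a countable union, we may restrict to the event where $\|X\|\le M$ and all $T_{\theta(u)}$ lie in a fixed compact interval $J'\subset J^\circ$. Put $b=1+\alpha_1(l-p)\in(1,l]$ and choose $\lambda<1$ with $\lambda b>1$. In each interval $[(j-1)/m,j/m]$, choose $u_j$ at which $\mathcal V_p(\theta(\cdot))$ is at most its average. Add $u_0=0$ and $u_{m+1}=1$, and write $\theta_j=\theta(u_j)$.

Consecutive indices are within $\rho=C/m$. For large $m$, their projections are within $M\rho\le h=\rho^\lambda$. The residuals are almost surely nonzero. If two consecutive residuals have opposite signs, then $Y$ lies between the two quantiles. Lemma 3.1 then gives
$$|R_{\theta_j}|\le Cw_{\theta_j}(T_{\theta_j},h)$$
for one of the two indices. By (H3), this event has probability at most $C\int_Jw_{\theta_j}(t,h)^l\,dt$.

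Grouping the points $t$ modulo $4h$ gives $\int_J(w_\theta(t,h)-h)^p\,dt\le4h\mathcal V_p(\theta)$. Consequently $\int_Jw_\theta^l\,dt\le Ch^b(1+\mathcal V_p(\theta))$. At the two endpoints we use $w_\theta\le Ch^{\alpha_1}$ instead. The probability of a sign change is therefore at most
$$Ch^{\alpha_1l}+Cmh^b\Big(1+\int_0^1\mathcal V_p(\theta(u))\,du\Big),$$
which tends to zero as $m\to\infty$. ∎

**Lemma 3.3.** *If $\Theta$ is convex of dimension three, then $\int_\Theta\mathcal V_p(\theta)\,d\theta<\infty$ for every $p>(2l+2)/3$.*

**Proof.** Write $\theta=\theta_0+s$ with $s\in E$, $\dim E=3$, and let $\varphi$ be the density of $(T_{\theta_0},Z)$. For $\varepsilon\le\eta$ and $\kappa\le1/8$, put $y_j=j\varepsilon/2$ and $B_j=[y_j-\kappa\varepsilon,y_j+\kappa\varepsilon]$. We keep the $O(1/\varepsilon)$ values of $j$ with $|y_j|\le2$.

Let $g_j$ and $G_{j,\theta}$ be the subprobability densities of $(T_{\theta_0},Z)$ and of $T_\theta$ on the event $\{Y\in B_j\}$. The $B_j$ are disjoint, so $\sum_jg_j\le\varphi$. The Fourier transforms satisfy $\widehat G_{j,\theta}(\xi)=\widehat g_j(\xi,\xi s)$. Write $[G]^2=\int|\xi|^3|\widehat G(\xi)|^2d\xi$. The substitution $s\mapsto\xi s$ and Plancherel's theorem give
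$$\sum_j\int_\Theta[G_{j,\theta}]^2\,d\theta\le C\sum_j\|g_j\|_2^2\le C\|\varphi\|_2^2.\tag{3.3}$$

Fix $\theta$ for which all these seminorms are finite. Each $G=G_{j,\theta}$ then has an absolutely continuous version, and
$$[G]^2=c\iint\frac{|G'(t)-G'(t')|^2}{|t-t'|^2}\,dt\,dt'.$$
By (H3), $G(t)\le C(\kappa\varepsilon)^l$ where $|q_\theta(t)-y_j|<\kappa\varepsilon$. Likewise $G(t)\ge c\kappa\varepsilon^l$ where $\varepsilon/4<|q_\theta(t)-y_j|<3\varepsilon/4$. Call these points *low* and *high*. Both sets are open in $J$, so the bounds hold throughout them for the continuous version. Fix $\kappa$ so small that high values exceed low values by at least $c\varepsilon^l$.

Suppose an interval $H$ contains a low, a high and a low point, in this order. Then $\int_H|G'-\mu|\ge c\varepsilon^l$ for every real $\mu$: use the ascent if $\mu\le0$ and the descent otherwise. Taking $\mu=G'(t')$ and applying the Cauchy–Schwarz inequality shows that $H\times H$ contributes at least $c\varepsilon^{2l}|H|^{-2}$ to $[G]^2$.

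Now take $N$ non-overlapping subintervals of $J$, across each of which $q_\theta$ changes by at least $\varepsilon$. On each of them $q_\theta$ takes two consecutive values $y_j,y_{j+1}$, so the interval contains a low and a high point for that $j$. Assign it to such a $j$. If $N_j$ intervals are assigned to $j$, grouping them in threes gives $m_j=\lfloor N_j/3\rfloor$ non-overlapping intervals $H$ as above. Their total length is at most 4, so $[G_{j,\theta}]^2\ge c\varepsilon^{2l}m_j^3$ by convexity. Hölder's inequality yields
$$N\le\sum_j(2+3m_j)\le C\varepsilon^{-1}+C\varepsilon^{-(2l+2)/3}\Big(\sum_j[G_{j,\theta}]^2\Big)^{1/3}=:M_\varepsilon(\theta).$$

By (3.3), $\int_\Theta M_\varepsilon\le C\varepsilon^{-(2l+2)/3}$. Sorting increments by dyadic size gives $\mathcal V_p\le C\sum_{i\ge0}2^{-ip}M_{2^{-i}\eta}$ almost everywhere, and this is integrable. ∎

**Lemma 3.4.** *Let $\Theta$ be convex. If $\alpha_1l>1$ or $\dim\Theta\ge3$, then (3.1) holds.*

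**Proof.** Along a segment of indices the projection is affine, so it stays in $J^\circ$ if its endpoints do. Lemma 3.2 therefore settles the case $\alpha_1l>1$.

Otherwise, take a three-dimensional simplex $\Theta'\subset\Theta$ containing $\theta$ and $\theta'$. Since $l\ge3$, we can choose $(2l+2)/3<p<l$. If $\theta_1,\theta_2$ are independent and uniform on $\Theta'$, then $(1-u)\theta_1+u\theta_2$ has density at most $8/\operatorname{vol}\Theta'$. By Lemma 3.3, almost every segment in $\Theta'$ satisfies the hypothesis of Lemma 3.2. Thus (3.1) holds for a dense set of pairs. Joint continuity of $q$ and Fatou's lemma extend it to every pair. ∎

**Corollary 3.1.** *Assume (H1), (H3) and (H4), with any $\alpha_1\in(0,1]$. If $\Theta$ is convex and $l<\dim\Theta\le\infty$, then $q_\theta(t)$ is constant on $\Theta\times J$.*

**Proof.** Every index belongs to an $(l+1)$-dimensional simplex in $\Theta$. At interior points of this simplex, Theorem 3.1 gives a Hölder exponent greater than one, so $q_\theta$ is constant in $t$. By continuity the same holds on its boundary. Denote the value by $q(\theta)$.

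If $q(\theta)<q(\theta')$, then by (3.1) the event $\{T_\theta\in I,\ q(\theta)<Y<q(\theta')\}$ implies $|T_\theta-T_{\theta'}|\ge1$ almost surely. Hence (H3) and Markov's inequality give
$$\min\{|q(\theta)-q(\theta')|,\eta\}^l\le C\|\theta-\theta'\|^{2l}.$$
Thus $q$ has derivative zero along every segment. ∎

### 3.2. Connected sets of indices

Without convexity, we measure $\Theta$ by the correlation distance
$$d(\theta,\theta')=\sqrt{2-2\operatorname{corr}(T_\theta,T_{\theta'})}.$$
We call the quantile *uniformly non-constant* if the next condition holds, possibly after replacing $(Y,\gamma)$ by $(-Y,1-\gamma)$.

**(H7)** There are $-2<a<b<2$ and $y_-<y_+$ such that $q_\theta(a)<y_-$ and $q_\theta(b)>y_+$ for all $\theta\in\Theta$.

By Lemma 3.1, this is true in a neighbourhood of any index whose quantile is not constant.

**Theorem 3.2.** *Assume (H1), (H3), (H4), (H7) and $\alpha_1l>1$. Suppose any two points of $\Theta$ are joined by a Lipschitz path in $\Theta$. Then, for $0<r\le1$, every $r$-separated subset of $(\Theta,d)$ has at most $Cr^{-2l}$ points.*

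**Proof.** Let $\theta_1,\dots,\theta_N$ be such a subset, and abbreviate $T_i=T_{\theta_i}$ and $q_i=q_{\theta_i}$. For $y\in[y_-,y_+]$, put
$$\tau_i(y)=\max\{t\in[a,b]:q_i(t)\le y\}\in(a,b).$$
This function is nondecreasing, and $q_i(\tau_i(y))=y$. Divide $[y_-,y_+]$ into $m$ cells of equal length $\varepsilon\le\eta/2$. The increments of all the $\tau_i$ over all cells sum to at most $4N$. Hence there is a cell $[y,y+\varepsilon]$ over which at least $N/2$ of them increase by at most $8/m$. Keep only these indices, and set $b_i=\tau_i(y+\varepsilon)$.

We claim that, almost surely,
$$T_i\in(a,b),\quad\max(y,q_i(T_i))<Y<y+\varepsilon\quad\Longrightarrow\quad T_j\le b_j\ \text{ for all }j.\tag{3.4}$$

Join $\theta_i$ to $\theta_j$ by a Lipschitz path. Let $\bar T_u$ be $T_{\theta(u)}$ truncated to $[a,b]$, and consider the continuous function $\Delta(u)=Y-q_{\theta(u)}(\bar T_u)$. At a zero of $\Delta$, (H7) forces $T_{\theta(u)}\in(a,b)$. Apply Lemma 3.2 to all subpaths with rational endpoints. It shows that $\Delta$ has one nonzero sign on the rationals near such a zero. The same is clear near every other point. By compactness, $\Delta(1)$ has the sign of $\Delta(0)>0$. Therefore $q_j(\bar T_1)<y+\varepsilon$, so $\bar T_1\le b_j<b$. This proves (3.4).

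For almost every $t$ sufficiently near $\tau_i(y)$, we have $|q_i(t)-y|\le\varepsilon/4$, $|t-b_i|\le9/m$, and
$$\mathbb P(T_j\le b_j\ \forall j\mid T_i=t)\ge\mathbb P(y+\varepsilon/2<Y<y+\varepsilon\mid T_i=t)\ge cm^{-l}.\tag{3.5}$$

Let $\sigma_i$ be the standard deviation of $T_i$, and let $\sigma>0$ be a lower bound for these deviations over $\Theta$. Put $U_i=(T_i-b_i)/\sigma_i$ and $W_{ij}=U_j-\operatorname{corr}(T_i,T_j)U_i$. The Gaussian vector $(W_{ij})_j$ is independent of $U_i$, and $\mathbb P(U_i\ge1)\ge c$. By (3.5), the event
$$A_i=\{U_i\ge1,\ W_{ij}\le9/(m\sigma)\text{ for all }j\}$$
has probability at least $cm^{-l}$.

On $A_i$ we have $U_j-U_i\le-r^2/2+9/(m\sigma)$ for $j\ne i$. Choose $m\asymp r^{-2}$ large enough to make this negative. Then $U_i$ is the unique maximum on $A_i$, so the events $A_i$ are disjoint. Hence $N\le Cm^l\le Cr^{-2l}$. ∎

### 3.3. Extremal examples

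**Proposition 3.1.** *Let $X$ have any law satisfying (H1). For $c_1$ small enough and $L_1$ large enough, $\mathcal S$ contains a law with $q_\theta(t)=t$ on $\Theta\times J$ in each of the following cases:*

*(i) $\Theta$ is any compact convex index set of dimension at most $l$;*

*(ii) $\Theta=\{\theta_0+s:s\in E,\ \|s\|=1\}$, where $E\subset e_1^\perp$ has dimension $2l+1$.*

*Hence the threshold in Corollary 3.1 and the order $r^{-2l}$ in Theorem 3.2 are sharp.*

**Proof.** Let $\Theta\subset\theta_0+E$, with $E\subset e_1^\perp$ finite-dimensional. Put $T=T_{\theta_0}$ and let $\varphi$ be the density of $(T,Z)$. For a bounded symmetric Borel set $D\subset E$, define
$$M=2+\sup_{\theta\in\Theta,\,z\in D}|\langle\theta-\theta_0,z\rangle|,\qquad\pi(X)=\kappa\,\frac{\mathbf 1\{|T|\le M,\ Z\in D\}}{\varphi(T,Z)}.$$
Take $\kappa>0$ so small that $\pi\le\min(\gamma,1-\gamma)$. Given $X$, draw $\zeta\in\{-4,-1,1,4\}$ with respective probabilities $\gamma-\pi,\ \pi,\ \pi,\ 1-\gamma-\pi$. Set $Y=\zeta$ when $|\zeta|=4$. For $\theta=\theta_0+s$, the pair $(T_\theta,Z)$ has density $\varphi(t-\langle s,z\rangle,z)$. Therefore, for $t\in J$ and either sign,
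$$\mathbb P(\zeta=\pm1,\ Z\in dz\mid T_\theta=t)=\frac{\kappa}{\varphi_\theta(t)}\mathbf 1_D(z)\,dz.\tag{3.6}$$

When $|\zeta|=1$, put $Y=T+\zeta A\|Z\|$, where $A>0$ bounds all the norms $\|s\|$. Then $Y-T_\theta$ almost surely has the sign of $\zeta$. For $t+v\in S_{\mathbb R}$, which implies $|v|\le5$, (3.6) gives
$$F_\theta(t+v\mid t)=\gamma+\frac{\kappa\operatorname{sgn}v}{\varphi_\theta(t)}\operatorname{vol}\{z\in D:A\|z\|-\langle s,z\rangle\le|v|\}.$$

In case (i), take $\dim E=l$, $A\ge2\sup\|s\|$ and $D=\{\|z\|\le10/A\}$. By homogeneity, the volume is $|v|^l$ times a function of $s$ that lies between two positive constants.

In case (ii), take $A=1$ and $D=\{3\le\|z\|\le4\}$, so that $(Y-T,Z)$ lies on a light cone when $|\zeta|=1$. For $\omega$ uniform on the unit sphere of $E$, the variable $1-\langle s,\omega\rangle$ has density proportional to $(x(2-x))^{l-1}$ on $[0,2]$. Since $|v|/\|z\|<2$, the volume is $|v|^lQ(|v|)$ for a polynomial $Q$ with $Q(0)>0$.

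As $l$ is odd, $\operatorname{sgn}(v)|v|^l=v^l$. The function $v^lQ(|v|)$ has a Lipschitz $l$-th derivative. Hence (H5) and (H6) hold in both cases, even with $\alpha_1=\alpha_2=1$. An independent Bernoulli$(p_0)$ variable $\delta$ gives (H2). Finally, $d$ is equivalent to the norm distance on the $2l$-dimensional sphere in (ii). ∎

## 4. Uniform convergence and optimal rates of convergence

For a nonempty compact $\Theta_0\subset\Theta$ and a class of laws $\mathcal C$, define
$$\mathcal R_n(\mathcal C)=\inf_{\bar q}\ \sup_{P\in\mathcal C}\ \mathbb E_P\sup_{\theta\in\Theta_0}\sup_{t\in I}|\bar q_\theta(t)-q_\theta(t)|.$$
The infimum is over all estimators, and outer expectations are used where necessary.

**Theorem 4.1.** *Let $\Theta$ be convex of dimension $k\in\{1,2,\dots,\infty\}$. The upper bounds below hold for all values of the model constants. The lower bounds hold when $c_0,c_1$ are small enough and $C_0,L_1$ are large enough.*

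*(a) Let $k\le l$, with $k\ge3$ or $\alpha_1l>1$, and put $\beta=\max(\alpha_1,k/l)$. If $\alpha_1<k/l$, assume that $\Theta_0$ lies in the relative interior of $\Theta$. Then*
$$\mathcal R_n(\mathcal P)\asymp(\log n/n)^{\beta/(l\beta+1)},$$
*and the estimator (2.1) also attains this rate almost completely.*

*(b) If $k>l$, then $\mathcal R_n(\mathcal P)\asymp n^{-1/l}$.*

*(c) If $k>l$, then $\mathcal R_n(\mathcal S)\asymp n^{-(1+\alpha_2)/(l+2\alpha_2)}$.*

*(d) If $k\le l$, then $\mathcal R_n(\mathcal S)\ge c\,n^{-(1+\alpha_2)/(l+3\alpha_2)}$.*

**Proof.** The upper bounds are Lemmas 4.1 and 4.2, and the lower bounds are Lemmas 4.3 and 4.4. In all four, $n$ is large. ∎

### 4.1. Upper bounds

**Lemma 4.1.** *The estimator (2.1) attains the rates in (a) and (b).*

**Proof.** By (H2),
$$\mathbb EN(\theta,t,B)=n\int_{t-h}^{t+h}p_\theta(u)\varphi_\theta(u)\,\mathbb P(Y\in B\mid T_\theta=u)\,du.\tag{4.1}$$

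(a) Take $h=(\log n/n)^{1/(l\beta+1)}$ and $\varepsilon=h^\beta$, so that $nh\varepsilon^l=\log n$. By (H4) or Theorem 3.1, $|q_\theta(u)-q_\theta(t)|\le C\varepsilon$ for $\theta\in\Theta_0$, $t\in I$ and $|u-t|\le h$.

Since $\Theta$ spans a finite-dimensional space, the counted sets form a Vapnik–Chervonenkis class. For such a class, the relative deviation inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) imply that, with probability at least $1-n^{-2}$, all the counts satisfy
$$|N-\mathbb EN|\le C\big(\sqrt{\mathbb EN\,\log n}+\log n\big).\tag{4.2}$$

We work on this event. By (4.1) and (H3), the mean of $N(\theta,t,(-\infty,y])-\gamma N(\theta,t,\mathbb R)$ is at least $cnh$ at $y=q_\theta(t)+\eta/4$. It is at most $-cnh$ at $y=q_\theta(t)-\eta/4$. The deviations are $o(nh)$, so $|\tilde q_\theta(t)-q_\theta(t)|\le\eta/4$.

Consequently, the cell containing $q_\theta(t)$ is a candidate in (2.1), and (H3) applies on every candidate cell. The cell containing $q_\theta(t)$ has mean count at most $C\log n$. Applying (4.2) twice shows that the selected cell does too. On the other hand, a candidate at distance $x\varepsilon$ from $q_\theta(t)$ has mean count at least $cx^{l-1}\log n$ once $x$ exceeds a constant. Hence the error is at most $C\varepsilon$, uniformly. The loss is bounded and the failure probabilities are summable, so both assertions follow.

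(b) By Corollary 3.1, the quantile is a single number $q$. We use $\hat q=\hat q_{\theta_0}(0)$ for all $(\theta,t)$, with $h=1$ and $\varepsilon=n^{-1/l}$. By Hoeffding's inequality, the pilot is within $\eta/4$ of $q$ except with probability $2e^{-cn}$.

Number the cells from the one containing $q$, and let $N_j$ be their counts. For cells within $\eta$ of $q$, we have $\mathbb EN_0\le C$ and $\mathbb EN_j\ge c|j|^{l-1}$. The cells are disjoint, so for $j\ne0$,
$$\mathbb P(N_j\le N_0)\le\mathbb Ee^{N_0-N_j}\le\exp\{(e-1)\mathbb EN_0-(1-e^{-1})\mathbb EN_j\}\le Ce^{-c|j|}.$$
Summing over $j$ gives
$$\mathbb P(|\hat q-q|>xn^{-1/l})\le Ce^{-cx}+2e^{-cn}.\tag{4.3}$$
Since the loss is bounded, integration in $x$ completes the proof. ∎

**Lemma 4.2.** *With $g=n^{-1/(l+2\alpha_2)}$, the estimator (2.2) attains the rate in (c).*

**Proof.** By Lemma 2.1 and Corollary 3.1, the quantile is a constant $q$. Let
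$$G(y)=\mathbb P(\delta=1,\ T_{\theta_0}\in I,\ Y\le y)=\int_Ip_{\theta_0}(u)\varphi_{\theta_0}(u)F_{\theta_0}(y\mid u)\,du,$$
and put $\mu=G^{(l)}(q)\ge c_*$. For $|y-q|\le2g$, hypotheses (H5) and (H6) give
$$G^{(l)}(y)=\mu+O(g^{\alpha_2}),\qquad G^{(l-1)}(y)=\mu(y-q)+O(g^{1+\alpha_2}),\qquad G'(y)=O(g^{l-1}).$$

By (4.3), the probability that $|\hat q-q|>g$ is smaller than any power of $1/n$. Condition on a first half-sample for which $|\hat q-q|\le g$. For $j\in\{l-1,l\}$,
$$\mathbb E\hat D_j=\int K(v)G^{(j)}(\hat q-gv)\,dv,\qquad\operatorname{Var}\hat D_j\le\frac{Cg^{l-2j}}n=Cg^{2(l-j+\alpha_2)}.$$
Since $K$ is even, it follows that
$$\mathbb E|\hat D_l-\mu|\le Cg^{\alpha_2},\qquad\mathbb E|\hat D_{l-1}-\mu(\hat q-q)|\le Cg^{1+\alpha_2}.$$
Finally,
$$c_*|\check q-q|\le g|\hat D_l-\mu|+|\hat D_{l-1}-\mu(\hat q-q)|,$$
so the risk is $O(g^{1+\alpha_2})$. ∎

### 4.2. Lower bounds

The alternatives must remain flat along all indices at once. Below, $\delta$ is an independent Bernoulli$(p_0)$ variable, $\theta_0\in\Theta_0$ and $T=T_{\theta_0}$. We fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $(-2,2)$.

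**Lemma 4.3.** *The lower bounds in (a) and (b) hold.*

**Proof.** (a) Let $Z$ be the projection of $X$ on the direction space of $\Theta$. Put
$$\varrho=\|Z\|^{k/l},\qquad W=\zeta\varrho V.$$
Here $V$ is uniform on $[1,4]$, $\zeta$ is a sign with $\mathbb P(\zeta=-1)=\gamma$, and $X,V,\zeta$ are independent. For small constants $a,\kappa>0$, let
$$h=(a\log n/n)^{1/(l\beta+1)},\qquad\varepsilon=h^\beta,\qquad t_j=4jh\quad(1\le j\le M=\lfloor1/(4h)\rfloor).$$
For $\omega\in\{0,1\}^M$, define
$$m(t)=\kappa\varepsilon\sum_j\omega_j\chi\Big(\frac{t-t_j}h\Big),\qquad Y=W+m(T)\chi(W/\varepsilon).$$
We have $|m(t)-m(t')|\le C\kappa\min(1,|t-t'|)^\beta$. Thus $m$ is Hölder with both exponents $\alpha_1$ and $k/l$, with constant $C\kappa$.

Fix $\theta\in\Theta$. Given $X$, we can write $Y-m(T_\theta)=\Psi(W)$, where
$$\Psi(w)=w+m(T)\chi(w/\varepsilon)-m(T_\theta).$$
Since $|T-T_\theta|\le C\|Z\|$, a small $\kappa$ gives $|\Psi(0)|\le\varrho/4$ and $|\Psi'-1|\le1/4$. Hence, given $(X,\zeta)$, the variable $\zeta\Psi(W)$ is supported on an interval that contains $[3\varrho/2,2\varrho]$ and is contained in $[\varrho/2,6\varrho]$. Its density there lies between $4/(15\varrho)$ and $4/(9\varrho)$.

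In particular, $Y-m(T_\theta)$ has the sign of $\zeta$, so $F_\theta(m(t)\mid t)=\gamma$. For $0<v=|y-m(t)|\le1$,
$$\frac cv\,\mathbb P\Big(\frac v2\le\varrho\le\frac{2v}3\,\Big|\,T_\theta=t\Big)\le f_\theta(y\mid t)\le\frac Cv\,\mathbb P(\varrho\le2v\mid T_\theta=t).$$
Both probabilities are of order $v^l$, because $Z$ has dimension $k$. So every such law belongs to $\mathcal P$, with $q_\theta=m$ for all $\theta$.

The coordinate $\omega_j$ affects an observation only on $A_j=\{|T-t_j|<2h,\ |W|<2\varepsilon\}$. These events are disjoint, and $\mathbb P(A_j)\le Ch\varepsilon^l=Ca\log n/n$. Let $N$ count the $A_j$ that contain no observation. For small $a$, $\mathbb EN\ge Mn^{-2Ca}\to\infty$. The indicators of emptiness are negatively correlated, so $\operatorname{Var}N\le\mathbb EN$ and $\mathbb P(N\ge1)\to1$.

Draw $\omega$ uniformly and condition on all the $(X_i,W_i,\delta_i)$. If $A_j$ is empty, the data do not depend on $\omega_j$, whereas $q_{\theta_0}(t_j)=\kappa\varepsilon\omega_j$. Every estimator therefore has average risk at least $\tfrac12\kappa\varepsilon\,\mathbb P(N\ge1)$.

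(b) Take instead $\varrho$ independent of everything else, with $\mathbb P(\varrho\le v)=v^l$ on $[0,1]$. Let $\varepsilon=n^{-1/l}$ and $m\equiv\kappa\varepsilon\omega$, with $\omega\in\{0,1\}$. Membership in $\mathcal P$ follows as above. The event $\{|W|<2\varepsilon\}$ has probability at most $2^l/n$, so it contains no observation with probability at least $c$. The same argument gives risk at least $c\varepsilon$. ∎

**Lemma 4.4.** *The lower bounds in (c) and (d) hold.*

**Proof.** We use Le Cam's two-point bound (Tsybakov, 2009, Chapter 2). If two laws have $H^2=\int(\sqrt{dP_0}-\sqrt{dP_1})^2$ and a real parameter differs by $\varepsilon$ between them, then its minimax absolute risk is at least $\frac\varepsilon4(1-H^2/2)^{2n}$.

(d) Use the construction (3.6), with $\dim E=l$ and $D=\{\|z\|\le4\}$, keeping $Y=\zeta$ when $|\zeta|=4$. Let $V$ be independent with density $\nu^2$, where $\nu\ge0$ is smooth and supported in $[1,2]$. Put $W=\zeta\|Z\|V$. For small $g$, set $h=g^{\alpha_2}$ and $\varepsilon=gh$. When $|\zeta|=1$, let $Y=W$ under $P_0$. Under $P_1$, define $Y$ by
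$$Y-\varepsilon\chi(T/h)\chi(Y/g)=W.\tag{4.4}$$
The left side is strictly increasing in $Y$.

We first check that $P_1\in\mathcal S$. Given $T_\theta=t$, with $\theta=\theta_0+s$ and $|\zeta|=1$, write $Z=r\omega$, where $r=\zeta\|Z\|$ and $\|\omega\|=1$. Then $T=t-r\langle s,\omega\rangle$. Since $\varepsilon/h=g$ is small, $Y\le y$ is equivalent to $r\le(y-\varepsilon\Phi(y/g,t/h))/V$, where $\Phi$ is the unique solution of
$$\Phi(a,b)=\chi(a)\,\chi\Big(b-\frac{\langle s,\omega\rangle}V\cdot\frac{ga-\varepsilon\Phi(a,b)}h\Big).$$
This function vanishes for $|a|\ge2$. As $g/h\le1$, implicit differentiation bounds its derivatives of each order uniformly in $s,\omega,V$ and small $g$. Integrating (3.6) in polar coordinates gives, for $y\in S_{\mathbb R}$,
$$F_\theta(y\mid t)=\gamma+\frac\kappa{l\varphi_\theta(t)}\,\mathbb E\int_{\|\omega\|=1}V^{-l}\big(y-\varepsilon\Phi(y/g,t/h)\big)^l\,d\omega.$$

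The $l$-th power equals $y^l+\varepsilon g^{l-1}\Phi_1(y/g,t/h)$, where $\Phi_1$ also has uniformly bounded derivatives. It is Lipschitz, and its $l$-th derivative in $y$ is $l!+h(\partial_a^l\Phi_1)(y/g,t/h)$. This derivative is bounded below, Lipschitz in $t$, and $\alpha_2$-Hölder in $y$, because $h=g^{\alpha_2}$. Moreover, $y-\varepsilon\Phi$ vanishes at $y=\varepsilon\chi(t/h)$ for every $s,\omega,V$. Hence (H5) and (H6) hold, with $q_\theta(t)=\varepsilon\chi(t/h)$. The same formula with $\Phi=0$ shows that $P_0\in\mathcal S$, with $q_\theta=0$.

Next we bound $H^2$. Given $X$ and $\zeta=\pm1$, the two laws of $Y$ agree unless $|T|<2h$ and $\|Z\|<2g$. Their densities are $f(y)=\|Z\|^{-1}\nu(\zeta y/\|Z\|)^2$ and $f(\psi(y))\psi'(y)$, where $|\psi(y)-y|\le\varepsilon$ and $|\psi'-1|\le C\varepsilon/g$. If $\varepsilon\le\|Z\|<2g$, their square roots differ by at most $C\varepsilon\|Z\|^{-3/2}$, on a set of length at most $C\|Z\|$. The conditional squared Hellinger distance is thus at most $C\varepsilon^2/\|Z\|^2$. This bound is trivial when $\|Z\|<\varepsilon$. Since $l\ge3$,
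$$H^2\le Ch\varepsilon^2\int_{\|z\|<2g}\|z\|^{-2}dz\le Ch\varepsilon^2g^{l-2}=Cg^{l+3\alpha_2}.$$
Discarding $\zeta$ and the missing responses cannot increase $H^2$. The two values of $q_{\theta_0}(0)$ differ by $\varepsilon$, so $g=n^{-1/(l+3\alpha_2)}$ proves (d).

(c) Repeat the construction with an unobserved independent copy of $X$ and any $l$-dimensional $E\subset e_1^\perp$, replacing $\chi(T/h)$ in (4.4) by 1. Then $Y$ is independent of the observed curve. Its distribution function on $S_{\mathbb R}$ is $\gamma+cy^l$ under $P_0$ and $\gamma+c(y-\varepsilon\chi(y/g))^l$ under $P_1$. Both laws belong to $\mathcal S$ for every $\Theta$, by the calculation above with $\Phi=\chi(a)$. The factor $h$ disappears from the Hellinger bound, leaving $H^2\le Cg^{l+2\alpha_2}$. Take $g=n^{-1/(l+2\alpha_2)}$. ∎

## 5. Conclusion

For Gaussian curves, flatness of a common order $l\ge3$ along all indices limits the index sets that can carry a non-constant quantile. The largest dimension is $l$ for convex sets and $2l$ for the connected sets of Theorem 3.2. On convex sets of dimension greater than $l$, the optimal replacement for (1.1) is $n^{-(1+\alpha_2)/(l+2\alpha_2)}$, which involves neither entropy nor small ball probabilities. A uniform theory for non-constant flat quantiles over an infinite-dimensional convex index set must therefore give up either uniform flatness or the Gaussian design.

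Two questions remain open. For $k\le l$ we have not found the exact rate over the smooth class $\mathcal S$; where Theorem 4.1(a) applies, it lies between the bounds in (a) and (d). We also do not know whether the condition $\alpha_1l>1$ can be removed from Theorem 3.2, or from Theorem 3.1 when $k\le2$.
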